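# Regularized Tree Isotonic Regression in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Punera and Ghosh introduced regularized tree isotonic regression as a way to reconcile the scores of classifiers arranged in a taxonomy. They solved it exactly in $O(n^2\log n)$ time and $O(n^2)$ space on a tree with $n$ nodes. The problem is not convex, so the near-linear methods known for ordinary isotonic regression do not apply. We give a deterministic exact algorithm that takes $O(n^{5/3}\log^2 n)$ time and $O(n\log n)$ space, for all trees, weights and penalties. A simpler algorithm takes $O(n(h+\log n)^2)$ time on trees of height $h$. We also reduce minimum-weight 5-clique on $N$ vertices to an instance with $O(N^3)$ nodes. Under the combinatorial clique hypothesis, the exponent $5/3$ is therefore optimal among combinatorial algorithms.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

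**General Terms:** Algorithms, Theory

**Keywords:** Isotonic Regression, Taxonomies, Dynamic Programming, Monge Matrices, Fine-Grained Complexity

## 1. INTRODUCTION

A common way to classify documents into a taxonomy is to train one classifier per class. Each classifier scores a document on its own, so the scores can contradict the hierarchy: a document may be judged more likely to be about graphics than about computers. Punera and Ghosh [15] proposed replacing the scores by the nearest consistent ones. They distinguished two meanings of consistency.

- **Scenario I**: Every document belongs to a leaf class. The score of an internal class should then equal the largest score of its children.
- **Scenario II**: Documents may also belong to internal classes. A class may then score higher than all of its children, but it pays a penalty for the excess.

Both scenarios are cases of one problem, regularized tree isotonic regression. The main result of [15] (Theorem 2.11 and the analysis after it) solves this problem in $O(n^2\log n)$ time and $O(n^2)$ space. The logarithm is easily removed with running minima. The quadratic term is the real obstacle, because the dynamic program has one entry for each pair of a node and a score. When all penalties are zero the problem is convex and can be solved in $O(n\log n)$ time [16]. For general penalties, and even for Scenario I alone, we know of no earlier subquadratic algorithm.

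OUR CONTRIBUTION.
We solve the full problem of [15] exactly in $O(n^{5/3}\log^2 n)$ time and $O(n\log n)$ space (Theorem 2.9). The algorithm handles small subtrees by writing down their cost functions, and cuts the rest of the tree into short paths. For each path it divides the scores into blocks on which a Monge inequality holds. Only the boundary of each block of the dynamic programming table is computed.

The first of these steps already gives $O(n(h+\log n)^2)$ time on trees of height $h$ (Theorem 2.5). This is near-linear for shallow taxonomies.

We then explain the exponent. An $O(n^{5/3-\delta})$ algorithm, even for Scenario I with node weights, would find the minimum weight of a 5-clique in $O(N^{5-3\delta})$ time (Theorem 3.3). For a combinatorial algorithm this would contradict the standard clique hypothesis. We do not claim optimality among algorithms that use fast matrix multiplication.

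## 2. REGULARIZED ISOTONIC REGRESSION

We state the problem, solve it for shallow trees, and then use that solution as a subroutine for arbitrary trees.

NOTATION.
Let $T$ be a rooted tree with $n$ nodes. The subtree at $v$ is $T_v$, its size is $n_v$, and the set of children of $v$ is $\mathrm{child}(v)$. Each node has a real score $x(v)$ and a weight $w_v\ge0$, and we write $f_v(t)=w_v|x(v)-t|$. Each internal node has a penalty $\gamma_v\in[0,\infty]$, with the convention $\infty\cdot0=0$.

Let $X$ be the sorted set of distinct scores and let $R=[\min X,\max X]$. The case $|X|=1$ is trivial, so we assume $|X|\ge2$. As in [15], an arithmetic operation or a comparison takes unit time.

### 2.1 Formulation

PROPERTY 2.1 (MONOTONICITY). *For every node $v$ and every $u\in\mathrm{child}(v)$, $y(v)\ge y(u)$.*

PROBLEM 2.2 (REGULARIZED TREE ISOTONIC REGRESSION [15]). *Among all $y:T\to\mathbb R$ with Property 2.1, find one that minimizes*

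$$\sum_{v\in T}f_v(y(v))+\sum_{v\text{ internal}}\gamma_v\Big(y(v)-\max_{u\in\mathrm{child}(v)}y(u)\Big).\tag{1}$$

An instance is *strict* if every $\gamma_v$ is $\infty$. This is Scenario I. Convexity fails already for a strict instance with a root and two leaves: the assignments $(1;1,0)$ and $(1;0,1)$ have finite cost, and their average does not.

Clamping all values to $R$ preserves Property 2.1 and increases no term of (1). We therefore consider only values in $R$.

We may also assume that every node has at most two children. A node $v$ with more children is connected to them by a binary tree whose new nodes have score $x(v)$, weight $0$ and penalty $\infty$. Each new node must take the maximum of its children's values, so the problem is unchanged. The size at most doubles.

Let $F_v(t)$ be the least cost of $T_v$ subject to $y(v)=t$. For a function $F$ on $R$ and $0\le c<\infty$, put

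$$(E_cF)(t)=\min_{s\in R,\ s\le t}\{F(s)+c(t-s)\},\qquad E_\infty F=F.$$

For a child $u$ of $v$, let $G_u=E_0F_u$ and $P_u=E_{\gamma_v}F_u$. Since $G_u\le P_u\le F_u$, we also have $E_0P_u=G_u$. The penalty at $v$ is the minimum of $\gamma_v(y(v)-y(u))$ over its children $u$. Hence

$$F_v=\begin{cases}f_v&\text{if $v$ is a leaf},\\ f_v+P_u&\text{if }\mathrm{child}(v)=\{u\},\\ f_v+\min\{P_u+G_z,\ G_u+P_z\}&\text{if }\mathrm{child}(v)=\{u,z\}.\end{cases}\tag{2}$$

### 2.2 Algorithm for Shallow Trees

The scores in $T_v$ cut $R$ into at most $n_v+1$ closed intervals, which we call the *gaps* of $v$.

LEMMA 2.3. *The functions $F_v$, $P_v$ and $G_v$ are continuous, piecewise linear, and concave on each gap of $v$.*

PROOF. Suppose that $F$ is concave on $[a,b]$, that $c<\infty$, and that $t\in[a,b]$. The minimum of $F(s)-cs$ over $[a,t]$ is attained at an endpoint. Therefore

$$(E_cF)(t)=\min\{F(t),\ (E_cF)(a)+c(t-a)\}.\tag{3}$$

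So $E_c$ preserves the stated properties, as do sums and pointwise minima. Each gap of $v$ lies in a gap of each child of $v$, and $f_v$ is affine on it. The lemma follows from (2) by induction. □

In particular, for $t\in X$ the minimum defining $(E_cF_u)(t)$ is attained in $X$. So is the minimum of the root's function. Thus (2) remains valid with $R$ replaced by $X$, and some optimal solution takes all its values in $X$. The latter fact is Lemma 2.8 of [15].

Next we bound the size of these functions. Let $\sigma_v=\sum_{u\in T_v}n_u$, so that $\sigma_v\le n_v^2$.

LEMMA 2.4. *Each of $F_v$, $P_v$ and $G_v$ has $O(\sigma_v)$ breakpoints. They can be computed from the functions of the children of $v$ in $O(\sigma_v)$ time.*

PROOF. Write $\mathrm{br}(F)$ for the number of breakpoints of $F$. In (3), $F$ minus the line is concave and is nonnegative at $a$. So $E_cF$ follows the line on an initial part of $[a,b]$ and follows $F$ on the rest. Summing over the gaps gives $\mathrm{br}(E_cF_u)\le\mathrm{br}(F_u)+O(n_u)$.

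Let $v$ have children $u$ and $z$, and let $[a,b]$ be a gap of $v$. Put $p=P_u-G_u(a)$ and $q=P_z-G_z(a)$. Both are concave on the gap and nonnegative at $a$. Applying (3) to $P_u$ and $P_z$ with $c=0$ gives

$$F_v=f_v+G_u(a)+G_z(a)+\min\{p,\ q,\ p+q\}\qquad\text{on }[a,b].$$

The points where both $p$ and $q$ are nonnegative form an interval $[a,\theta]$.

- On $[a,\theta]$ the last term is $\min\{p,q\}$. By concavity this is the lower envelope of the lines that carry the pieces of $p$ and $q$ there. It has at most one more breakpoint than $p$ and $q$ have there together.
- On $(\theta,b]$ the last term is $\min\{p,0\}+\min\{q,0\}$. It has at most two breakpoints besides those of $p$ and $q$.

Each gap thus adds $O(1)$ to the count, and $\mathrm{br}(F_v)\le\mathrm{br}(F_u)+\mathrm{br}(F_z)+O(n_v)$. The corresponding bounds for leaves and for nodes with one child are immediate. Induction gives $\mathrm{br}(F_v)=O(\sigma_v)$.

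Sums, pointwise minima and the operators $E_c$ are each computed by one left-to-right scan of the pieces. □

THEOREM 2.5. *On a tree of height $h$, with arbitrary degrees, Problem 2.2 can be solved exactly in $O(n(h+\log n)^2)$ time.*

PROOF. When making the tree binary, place each child $u$ of $v$ at depth at most $\lceil\log_2(n_v/n_u)\rceil$ below $v$. Kraft's inequality allows this, and the usual construction takes $O(n\log n)$ time overall. The logarithms telescope along every path, so the new height $h'$ is at most $h+\log_2n$.

In the new tree $\sigma_v\le(h'+1)n_v$ and $\sum_vn_v=O((h'+1)n)$. By Lemma 2.4 we can compute and store all the functions within the stated time. We then give the root a value that minimizes its function and walk down the tree. At each node, a scan of the children's functions finds values that attain (2). □

### 2.3 Algorithm for Arbitrary Trees

Let $m=\lceil n^{1/3}\rceil$. A node is *small* if $n_v\le m$, and *large* otherwise. By Lemma 2.4, the functions of a small node $z$ can be built from scratch in $O(n_z^3)$ time and $O(n_z^2)$ space. For a large node $v$ we work with its *table*, the restriction of $F_v$ to $X$. We will compute only $O(n/m)$ tables.

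PRELIMINARY FACTS.
A large node is a *junction* if it has zero or two large children. The large nodes form a tree with at most $n/m$ leaves, so there are $O(n/m)$ junctions. The table of a junction follows from (2) in $O(n)$ time, given the tables of its large children. This includes the time to build the functions of its small children.

The other large nodes form $O(n/m)$ paths. The *load* of such a node is $1+n_z$ if it has a small child $z$, and $1$ otherwise. Each load is at most $m+1$, and the loads sum to at most $n$. Cutting the paths greedily gives $O(n/m)$ *segments*, each of load at most $2m$. Our task is to pass from the table just below a segment to the table of its top node.

Consider two operations on a table $A$. An *addition* replaces $A$ by $A+g$ for some function $g$. A *jump operation*, with slope $c$ and toll function $d\ge0$, replaces $A(t)$ by

$$\min\Big\{A(t),\ \min_{s\in X,\ s\le t}\big[A(s)+c(t-s)+d(t)\big]\Big\}.\tag{4}$$

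Let $v$ be a node of the segment, with large child $u$. By (2), the table of $v$ is obtained from that of $u$ as follows.

1. If $\gamma_v<\infty$, apply a jump operation with slope $\gamma_v$ and toll $0$.
2. If $v$ has a small child $z$, apply a jump operation with slope $0$ and toll $P_z-G_z$, and then add $G_z$.
3. Add $f_v$.

A segment therefore consists of $O(m)$ additions and $L=O(m)$ jump operations, with slopes $c_j$ and tolls $d_j$.

The additions can be postponed. Let $S_j$ be the sum of the functions added before the $j$th jump operation, and let $S$ be the sum of all added functions. Put $\pi_j(t)=c_jt-S_j(t)$ and

$$K_j(s,t)=\pi_j(t)-\pi_j(s)+d_j(t).$$

If $A_0$ is the input table, the output table is $A_L+S$, where

$$A_j(t)=\min\Big\{A_{j-1}(t),\ \min_{s\in X,\ s\le t}\big[A_{j-1}(s)+K_j(s,t)\big]\Big\}.\tag{5}$$

A *route* is a sequence $s_0\le s_1\le\dots\le s_j$ in $X$. It *jumps* at step $i$ if $s_{i-1}<s_i$. Its cost is $A_0(s_0)$ plus $K_i(s_{i-1},s_i)$ for each step $i$ at which it jumps. Since $K_i(t,t)=d_i(t)\ge0$, the value $A_j(t)$ is the least cost of a route with $s_j=t$.

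We first divide $X$ into blocks on which the segment has a simple form.

LEMMA 2.6. *In $O(n)$ time and space, $X$ can be partitioned into $O(m^2)$ blocks of consecutive elements so that, on the interval spanned by any block,*

*(a) every added function and every toll is affine, and*

*(b) no difference $d_i-d_j$ takes both a positive and a negative value.*

PROOF. The small subtrees attached to the segment satisfy $\sum_zn_z\le2m$. Their functions can be built in $O(m^3)$ time and have $O(m^2)$ breakpoints in total. Cut $R$ at these breakpoints and at the scores of the segment's nodes. This gives (a).

For (b), the zero tolls of step 1 need no attention, because all tolls are nonnegative. Consider a toll $P_z-G_z$. By (3), on a gap $[a,b]$ of $z$ it equals $\max\{P_z-G_z(a),0\}$. Here $P_z-G_z(a)$ is concave and is nonnegative at $a$. So the toll is concave on an initial part of the gap and zero on the rest. Hence $R$ splits into $O(n_z)$ intervals on each of which this toll is concave.

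Now let $d$ and $d'$ be the tolls of $z$ and $z'$, where $n_z\le n_{z'}$. Overlay the $O(n_z^2)$ linear pieces of $d$ with the $O(n_{z'})$ intervals of concavity of $d'$. This produces $O(n_z^2+n_{z'})=O(n_zn_{z'})$ intervals, and $d'-d$ is concave on each. Within each of them the set where $d'-d\ge0$ is an interval or is empty, so at most two more cuts give (b) for this pair. The number of cuts over all pairs is $O((\sum_zn_z)^2)=O(m^2)$.

The cuts for one pair are found by a scan in $O(n_z^2+n_{z'}^2)$ time, which sums to $O(m^3)=O(n)$. Finally, sort the cuts and assign each element of $X$ to one of the resulting closed intervals that contains it. □

The information passed from one block to the next consists of the $L$ numbers

$$M_j(t)=\min_{s\in X,\ s\le t}\{A_{j-1}(s)-\pi_j(s)\}.$$

Let $t^-$ be the predecessor of $t$ in $X$, and take $M_j(t^-)=\infty$ if there is none. Then

$$M_j(t)=\min\{M_j(t^-),\ A_{j-1}(t)-\pi_j(t)\},\qquad A_j(t)=\min\{A_{j-1}(t),\ M_j(t)+\pi_j(t)+d_j(t)\}.\tag{6}$$

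Fix a block $B$ with first element $a$ and last element $b$. For $t\in B$ let

$$Q_j(t)=\min_{s\in B,\ s\le t}\{A_0(s)-\pi_j(s)\}.$$

Unlike $M_j$, this quantity refers only to the input table.

LEMMA 2.7. *For $t\in B$ and $1\le j\le L$,*

$$A_j(t)=\min\Big\{A_0(t),\ \min_{i\le j}\big[\pi_i(t)+d_i(t)+\min\{M_i(a),Q_i(t)\}\big]\Big\},\tag{7}$$

$$M_j(b)=\min\{M_j(a),\ Q_j(b),\ A_{j-1}(b)-\pi_j(b)\}.\tag{8}$$

PROOF. The tables $A_i$ are nonincreasing in $i$, so $M_i(t)\le\min\{M_i(a),Q_i(t)\}$. With (6), this gives "$\le$" in both equations.

For the converse, call a jump *inner* if it ends in $(a,b]$. We claim that a route ending in $B$ can be changed, without moving its end or raising its cost, into one with at most one inner jump.

Suppose it has more. Then it has consecutive inner jumps $r\to s$ and $s\to s'$. Let the common value of the entries equal to $s$ vary over $[\max\{r,a\},s']$, and keep charging both jumps by their formulas $K_i$. By Lemma 2.6(a) the cost is affine in this value. So one endpoint of the interval is no worse than $s$, and both endpoints are in $X$. At an endpoint, either the first jump ends at $a$, or one of the two jumps has length zero and its nonnegative charge can be dropped. In each case the number of inner jumps falls. This proves the claim.

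For (7), take an optimal route to $t$ with at most one inner jump. If it has no jumps, it costs $A_0(t)$. Otherwise let its last jump be $r\to t$, at step $i$. If $r\le a$, the cost is at least $M_i(a)+\pi_i(t)+d_i(t)$. If $r>a$, the route has no other jump, because the preceding jump would end at $r$ and also be inner. The cost is then at least $Q_i(t)+\pi_i(t)+d_i(t)$.

For (8), let $s$ attain $M_j(b)$. We are done if $s\le a$ or $s=b$. Otherwise take a route that attains $A_{j-1}(s)$ and has at most one inner jump. If it has no jumps, then $M_j(b)\ge Q_j(b)$. If its last jump is $r\to s$, let $s$ vary over $[\max\{r,a\},b]$. The cost minus $\pi_j(s)$ is affine in $s$, so an endpoint is no worse. The endpoints $a$ and $b$ give at least the first and the third term of (8), respectively. An endpoint $r>a$ leaves a route without jumps, which gives at least the second term. □

Put $K(s,t)=\min_{i\le L}K_i(s,t)$. For $j=L$, equation (7) becomes

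$$A_L(t)=\min\Big\{A_0(t),\ \ \min_{i\le L}\big[M_i(a)+\pi_i(t)+d_i(t)\big],\ \ \min_{s\in B,\ s\le t}\big[A_0(s)+K(s,t)\big]\Big\}.\tag{9}$$

The last term is the difficult one. A minimum of affine functions of two variables need not satisfy any Monge inequality. Here it does, because the tolls do not cross.

LEMMA 2.8. *If $a\le s<s'\le t<t'\le b$, then*

$$K(s,t')+K(s',t)\le K(s,t)+K(s',t').$$

PROOF. Choose $i$ and $j$ with $K(s,t)=K_i(s,t)$ and $K(s',t')=K_j(s',t')$. The function $\Delta=K_i-K_j$ is affine on $[a,b]^2$. Let $\mu$ and $\nu$ be its slopes in the first and second argument. Then

$$K_j(s,t')+K_i(s',t)=K(s,t)+K(s',t')+\mu(s'-s),$$
$$K_i(s,t')+K_j(s',t)=K(s,t)+K(s',t')+\nu(t'-t).$$

The lemma follows if $\mu\le0$ or $\nu\le0$. If both are positive, then

$$\Delta(s,s)<\Delta(s,t)\le0\le\Delta(s',t')<\Delta(t',t').$$

But $\Delta(r,r)=d_i(r)-d_j(r)$ for every $r$, so this contradicts Lemma 2.6(b). □

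Figure 1 gives the algorithm. To recover a solution without storing all the tables, it finds the optimal value of one central node and recurses on the two sides, in the manner of Hirschberg [10].

```
Algorithm CROSSSEGMENT(A_0)
1. partition X into blocks as in Lemma 2.6
2. for each block B, with ends a and b, from left to right
3.     find the affine formulas of S and of all π_j, d_j on B
4.     compute M_j(a) and A_j(a) for j = 1,...,L by (6)
5.     compute Q_j(b) for j = 1,...,L
6.     compute A_j(b) by (7) and M_j(b) by (8) for j = 1,...,L
7.     compute A_L(t) for all t in B by (9)
8. return A_L + S

Algorithm FASTSMOOTH(T)
1. if n is below a fixed constant, solve by Theorem 2.5 and return
2. choose u with (n-1)/3 <= n_u <= 2n/3; treat u as a junction
3. compute tables bottom-up, by (2) at junctions and by CROSSSEGMENT
   on segments; on obtaining the table of u, add εt to its entry at t
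4. write the least entry of the root's table as OPT + εt*
5. fix y(u) = t*; recurse on T_u, and on T without the proper
   descendants of u
```

**Figure 1: The algorithm for Problem 2.2 on a binary tree. The symbol ε is a positive infinitesimal.**

THEOREM 2.9. *Algorithm* FASTSMOOTH *finds an optimal solution of Problem 2.2. It is deterministic and uses $O(n^{5/3}\log^2n)$ time and $O(n\log n)$ space.*

PROOF. To find $u$, descend from the root to the larger child until the subtree size is at most $2n/3$. The size is then at least $(n-1)/3$, so $u$ is large once $n$ exceeds a constant.

By Lemma 2.7, CROSSSEGMENT is correct for every input table. Step 3 of FASTSMOOTH therefore minimizes the cost (1) plus $\varepsilon y(u)$ over solutions with values in $X$. Hence some optimal solution has $y(u)=t^*$.

Once $y(u)$ is fixed, the two subproblems in step 5 are independent. Each is again an instance of Problem 2.2: give $u$ the score $t^*$ and a weight larger than the sum of the other weights. If a solution of this instance has $y(u)\ne t^*$, then translating all its values by $t^*-y(u)$ preserves Property 2.1 and the penalties, and strictly lowers the cost. So every optimal solution of either subproblem has $y(u)=t^*$, and the two recursive solutions combine into an optimal one.

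COMPLEXITY. We use two classical results.

- The minimum of $L$ affine functions of two variables can be preprocessed in $O(L\log L)$ time and $O(L)$ space so that it can be evaluated at any point in $O(\log L)$ time. This combines three-dimensional convex hulls [14] with planar point location [11].
- The row minima of a $p\times q$ Monge matrix can be found with $O(p+q)$ operations and entry evaluations [3]. The same holds if the matrix becomes Monge when its columns are reversed.

Consider a block with $k$ elements in CROSSSEGMENT. Step 3 takes $O(m\log n)$ time, by locating the block in each function and taking prefix sums. Steps 4 and 6 take $O(m)$ time. For step 5, build the lower convex hull of the points $(s,A_0(s))$, $s\in B$. Since $\pi_j$ is affine, each $Q_j(b)$ is one binary search on this hull.

In step 7, the middle term of (9) is a lower envelope of $L$ lines, and it takes $O((m+k)\log n)$ time. For the last term, preprocess $K$ and split $B$ into a left and a right half. By Lemma 2.8, the entries $A_0(s)+K(s,t)$ with $s$ in the left half and $t$ in the right half form a matrix to which [3] applies. We search it with $O(k)$ evaluations and then recurse within each half. A single element $t$ needs only the entry with $s=t$. In all there are $O(k\log(k+1))$ evaluations of $K$, each taking $O(\log n)$ time.

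A block thus takes $O((m+k)\log^2n)$ time. There are $O(m^2)$ blocks and their sizes sum to at most $n$. So a segment takes $O((m^3+n)\log^2n)=O(n\log^2n)$ time. The $O(n/m)$ segments and junctions take $O(n^{5/3}\log^2n)$ time together.

Table entries enter all these computations linearly: they are added, subtracted, compared, and scaled by numbers that do not depend on the tables. So every number has the form $p+\varepsilon q$, and we store it as a pair and compare pairs lexicographically. This costs a constant factor.

The two recursive instances have total size $n+1$, and each has size at most $2n/3+2$. Since $(1/3)^{5/3}+(2/3)^{5/3}<1$, the recursion also costs only a constant factor.

For space, process the larger child of every junction first and discard each table after use. A table then waits only while a sibling subtree, of at most half the parent's size, is being processed. So $O(\log n)$ tables are stored at any time. All other storage is $O(n)$. □

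## 3. LOWER BOUND

We now show that strict instances with $O(N^3)$ nodes can search over all 5-tuples of vertices of an $N$-vertex graph. We first collect operations that small strict instances can perform.

### 3.1 Setup

All instances in this section are strict, have at most two children per node, and have scores in $\{0,\dots,U\}$. By the remark after Lemma 2.3, restricting the values to this set does not change the optimum. Let $D=\{1,\dots,U\}$.

Let $F(t)$ be the least cost of an instance under this restriction when its root has value $t$. The instance *realizes* a function $A$ on $D$ if $F-A$ is constant on $D$ and $F(0)\ge F(1)$. Its optimal cost is then $\min A$ plus that constant. Each construction below changes the constant by an explicit amount, so we regard the constant as known.

A *kink* of $A$ is a point where its second difference is nonzero. Jump operations are defined by (4), with $D$ in place of $X$.

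LEMMA 3.1. *(a) From realizations of $A$ and $A'$ we can realize $A+A'$ with $O(1)$ more nodes.*

*(b) A function with $k$ kinks can be realized with $O(k+1)$ nodes.*

*(c) A jump operation whose toll is affine and nonnegative on $D$ can be applied to a realized function with $O(1)$ more nodes.*

PROOF. A single node of weight $0$ realizes the zero function. A new root with one child, score $x\in D$ and weight $w$ adds $w|t-x|$ and preserves $F(0)\ge F(1)$. Taking $x=1$ or $x=U$, we can add any linear function.

Write $A^\downarrow(t)=\min_{s\in D,\,s\le t}A(s)$. To *join* two realizations, place a new root of weight $0$ above them. Its cost at $0$ is the sum of their costs at $0$, and likewise at $1$. By (2), the join realizes $\min\{A+A'^\downarrow,\ A^\downarrow+A'\}$.

(a) Subtract $\Lambda t$ from both functions, with $\Lambda$ large enough to make them nonincreasing. Their join is then their sum. Add $2\Lambda t$.

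(b) The function is an affine function plus $k$ terms $c_x|t-x|$, where $c_x$ is half the second difference at $x$. By (a), it remains to realize a term with $c_x<0$. Take a root of weight $0$ with two leaves, one with score $0$ and weight $w(x-1)$, the other with score $1$ and weight $wx$. Then $F(0)=wx\ge0=F(1)$, and for $t\ge1$,

$$F(t)=\min\{w(x-1)t,\ wx(t-1)\}=w(x-1)t+\tfrac w2(t-x)-\tfrac w2|t-x|.$$

Choose $w=-2c_x$ and cancel the linear part.

(c) Let the slope be $c$ and the toll $d$. Let $d^0$ be $d$ with its value at $1$ changed to $0$. It has at most one kink, and its prefix minimum is zero. Joining $A'(t)=A(t)-ct$ with $d^0$ gives $\min\{A',A'^\downarrow+d^0\}$. This equals $\min\{A',A'^\downarrow+d\}$, since both take the value $A'(1)$ at $1$. Now add $ct$. □

The next lemma is the source of the hardness. It lets $O(N)$ nodes realize a function with $N^2$ pieces.

LEMMA 3.2. *Let $\rho$ divide $U$. Let $\kappa$ be a concave nondecreasing function on $\{0,\dots,\rho-1\}$ with $k$ kinks and $\kappa(0)=0$. Then $t\mapsto\kappa((t-1)\bmod\rho)$ can be realized with $O(k+U/\rho)$ nodes.*

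PROOF. Write $\kappa(\xi)=\min_i(c_i\xi+d_i)$, using $k+1$ lines with $c_i,d_i\ge0$. Start from the function that is $0$ when $t\equiv1\pmod\rho$ and $\max\kappa$ elsewhere. It has $O(U/\rho)$ kinks. For each $i$, apply the jump operation with slope $c_i$ and constant toll $d_i$.

Let $\xi=(t-1)\bmod\rho$. At most one jump from $t-\xi$ reaches $t$ at cost $\kappa(\xi)$. We check that no route to $t$ is cheaper. This is clear if $\xi=0$, or if the route does not start at the beginning of a period. Any other route jumps a total distance of at least $\xi>0$. If $c_i$ is the least slope it uses, it costs at least $c_i\xi+d_i\ge\kappa(\xi)$. □

### 3.2 Reduction from 5-Clique

THEOREM 3.3. *Consider a complete 5-partite graph with $N$ vertices per part and integer edge weights in $[0,W_0]$, where $W_0\ge1$. In $O(N^3)$ time one can construct a strict instance of Problem 2.2 with $O(N^3)$ nodes, whose scores and weights are integers bounded by a polynomial in $N$ and $W_0$. The minimum weight of a 5-clique can be computed from the optimal cost of this instance in constant time.*

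PROOF. Index the first two parts by $a,b\in\{0,\dots,N-1\}$ and the third by $c\in\{1,\dots,N\}$. Let $I\in\{1,\dots,N^2\}$ index the pairs consisting of one vertex from each of the last two parts. The weight of a clique can be written as

$$\alpha(a,b,c)+\psi_I(a)+\varphi_I(b)+\chi_I(c),$$

where the edge inside the pair $I$ is counted in $\chi_I$. All four tables have entries in $[0,W]$, with $W=3W_0$. Set

$$Z=2W,\qquad \ell=3ZN^5,\qquad Y=\ell W,\qquad U=N^2\ell.$$

For $p=aN+b$, *cell* $p$ is the set $\{p\ell+1,\dots,(p+1)\ell\}$. Its *source* is $s_p=p\ell+1$, and its *sinks* are $t_{p,c}=s_p+\ell-c$ for $1\le c\le N$. We will arrange that an optimal route makes one jump, from the source of a cell to one of its sinks. The cell chooses $a$ and $b$, the sink chooses $c$, and the step at which the route jumps chooses $I$.

*Potentials.* Let $\psi_0=\varphi_0=0$. For $0\le I\le N^2$ put

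$$\theta_I(p)=ZIp+\psi_I(a)+\varphi_I(b).$$

Define $\Phi_I$ on $D$ by $\Phi_I(1)=0$ and $\Phi_I(t+1)-\Phi_I(t)=\theta_I(p)$ for $t<U$ in cell $p$. On cell $p$, the increments of $\Phi_{I-1}-\Phi_I$ equal

$$\big[Z(N-b)+\varphi_{I-1}(b)-\varphi_I(b)\big]+\big[-ZN(a+1)+\psi_{I-1}(a)-\psi_I(a)\big].$$

Since $Z=2W$, the first bracket is positive and nonincreasing in $b$. It therefore gives the increments of a function $\kappa$ as in Lemma 3.2, with $\rho=N\ell$ and fewer than $N$ kinks. The second bracket is constant within each of the $N$ periods. So $\Phi_{I-1}-\Phi_I$ is $\kappa((t-1)\bmod\rho)$ plus a function with $O(N)$ kinks, and it can be realized with $O(N)$ nodes.

*The instance.* Let $H$ be a large integer, fixed below. Define

$$\mathrm{start}(s_p)=-Hp,\qquad \mathrm{end}(t_{p,c})=Hp+\ell\,\alpha(a,b,c)+Yc^2,$$

and let each of these functions equal $H(N^2+2)$ at all other points. Both have $O(N^3)$ kinks.

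Begin with a realization of $\mathrm{start}$. For $I=1,\dots,N^2$, first add $\Phi_{I-1}-\Phi_I$. Then, for $r=1,\dots,N$, apply the jump operation with slope $2Yr$ and affine toll

$$d_{I,r}(t)=H+\ell\chi_I(r)+Yr(r-2\ell)-ZI(t-1-\ell).$$

After the last round, add $\Phi_{N^2}+\mathrm{end}$. By Lemma 3.1 the instance has $O(N^3)$ nodes.

Postpone the additions as in (5). The minimum of the realized function is then the least cost of a route in $D$, where a route pays $\mathrm{start}$ at its first point, $\mathrm{end}$ at its last point, and

$$2Yr(t-s)+\Phi_I(t)-\Phi_I(s)+d_{I,r}(t)$$

for a jump $s\to t$ at operation $(I,r)$.

*Optimal routes.* The cost of a route is an integer multiple of $H$ plus terms that do not involve $H$. A route has at most $N^3$ jumps, so these terms have total absolute value at most an integer $C$ that is polynomial in $N$ and $W$. Take $C$ large enough to bound every $|d_{I,r}-H|$ on $D$ as well, and set $H=3C$. All tolls are then nonnegative.

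A route that does not start at a source, or does not end at a sink, has coefficient at least $2$ on $H$. A route from $s_p$ to $t_{p',c}$ has $p'\ge p$ and at least one jump. Its coefficient is $p'-p$ plus the number of its jumps. Since $H+C<2H-C$, an optimal route has coefficient $1$. It therefore consists of a single jump $s_p\to t_{p,c}$ at some operation $(I,r)$.

For such a jump we have $t-s=\ell-c$, $\ \Phi_I(t)-\Phi_I(s)=(\ell-c)\theta_I(p)$, and $t-1-\ell=p\ell-c$. The terms $ZIp\ell$ cancel, as do the terms $2Yr\ell$. The route costs

$$H+\ell\big[\alpha(a,b,c)+\psi_I(a)+\varphi_I(b)+\chi_I(r)+W(r-c)^2\big]+c\,\big(ZI-\theta_I(p)\big).$$

Both $ZI$ and $\theta_I(p)$ lie in $[0,ZN^4]$, so the last term has absolute value at most $ZN^5=\ell/3$. Since $0\le\chi_I\le W$, the bracket is minimized over $r$ at $r=c$, where it is the weight of the clique $(a,b,c,I)$. Every choice of $a,b,c,I,r$ gives a route. The minimum clique weight is thus obtained by subtracting $H$ from the least route cost, dividing by $\ell$, and rounding.

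All functions in the construction have polynomially bounded values, so one polynomially bounded integer $\Lambda$ serves for every use of Lemma 3.1(a). All node weights are multiples of $1/2$, and we double them. Each function passed to Lemma 3.1(b) or Lemma 3.2 is specified by its kinks, so the construction takes $O(N^3)$ time. □

The combinatorial $k$-clique hypothesis states that, for fixed $k\ge3$ and $\delta>0$, no combinatorial algorithm detects a $k$-clique in $O(N^{k-\delta})$ time; see [1]. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and similar algebraic methods. Neither our algorithm nor our reduction uses such methods.

COROLLARY 3.4. *Let $e\ge1$. An $O(n^e)$ algorithm for strict instances of Problem 2.2 gives $O(N^{3e})$ algorithms for 5-clique detection and for minimum-weight 5-clique with polynomially bounded integer weights. Under the combinatorial 5-clique hypothesis, no combinatorial algorithm achieves $e<5/3$.*

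PROOF. Shift the edge weights to be nonnegative, or set them to zero for detection. Take five copies of the vertex set. Give every non-edge, and every pair of copies of one vertex, a weight larger than that of any 5-clique. Apply Theorem 3.3. □

The restriction to combinatorial algorithms matters. Alman and Vassilevska Williams [4] recently obtained polynomial savings for weighted clique problems by algebraic methods, so the corollary does not rule out an algebraic improvement on $5/3$. An exponent below $4/3$, however, would detect 5-cliques in $O(N^{4-\delta})$ time for some $\delta>0$. That would beat the classical bound $N^{\omega+2+o(1)}$ of [13] even if the matrix multiplication exponent $\omega$ equals $2$.

## 4. RELATED WORK

The closest work is that of Punera and Ghosh [15]. The problem, the restriction to input scores, and the dynamic program over pairs of nodes and scores are theirs. Recurrence (2) is a binary form of that program.

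ISOTONIC REGRESSION ON TREES.
Stout [16] solves the unregularized $L_1$ problem in $O(n\log n)$ time, which remains faster than our algorithms when all penalties are zero. Agarwal, Phillips and Sadri [2] treat a Lipschitz variant. Benabbas et al. [6] compare a parent with the sum of its children. All these problems are convex.

Kolmogorov, Pock and Rolinek [12] minimize total variation on trees by passing explicit piecewise linear functions, as we do in Section 2.2. They obtain $O(n\log n)$ time for convex losses and $O(n^2)$ for nonconvex piecewise linear ones. Their penalties act on single edges, so the choice of a maximal child does not arise. Lemma 3.2 uses their observation that a concave transition cost can be applied one line at a time.

FASTER DYNAMIC PROGRAMMING.
Computing only the boundaries of regular blocks of a table is a known technique for run-length encoded strings. Boneh et al. [7] review it, and they support the operator $E_c$ and range additions of linear functions in amortized polylogarithmic time. Their operations carry no tolls. Galil and Giancarlo [9] exploit quadrangle inequalities of the kind in Lemma 2.8 for gap costs in sequence alignment. Cutting a tree into small clusters goes back at least to Frederickson [8]. What is specific to our problem is the breakpoint bound of Lemma 2.4, the count of toll crossings in Lemma 2.6, and the fact that removing these crossings produces a Monge inequality.

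CLIQUE-BASED LOWER BOUNDS.
Reductions from clique problems have been used to explain the running times of other dynamic programs, including parsing [1] and Viterbi decoding [5]. Section 3 follows this approach.

## 5. CONCLUSION AND FUTURE WORK

Regularized tree isotonic regression can be solved exactly in $O(n^{5/3}\log^2n)$ time and near-linear space, and in near-linear time on trees of polylogarithmic height. Under the combinatorial clique hypothesis, the exponent $5/3$ is the best possible for combinatorial algorithms.

Our reduction uses polynomially large node weights, so instances with unit weights may admit a faster algorithm. It is also open whether the algebraic methods of [4] can lower the exponent for general weights.
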